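# The Optimal Rate of Error Accumulation in Recursive Self-Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models are increasingly trained on labels produced by earlier models, so errors are handed down from one generation to the next. We study a chain of $T$ classifiers, each trained only on $n$ fresh inputs labeled by its predecessor, in a class of VC dimension $d$ with an unknown input distribution. Standard theory bounds the final error by $\tilde O(dT/n)$, and standard learners do drift linearly in $T$. We prove that every class has a proper learner with error $\tilde O(d^{7/2}\sqrt T/n)$. We also construct a class of VC dimension at most 4 on which every proper learner has error $\Omega(\min\{1,\sqrt T/n\})$. Even unrestricted learners need $n=\Omega(T^{1/4})$ on a class of VC dimension $O(\log T)$. The lower bounds use the mechanism behind gradual domain adaptation: pseudolabels follow small shifts of the data, including shifts too small to detect. The upper bound makes these movements cancel by simulating a reversible Markov chain.

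## 1 Introduction

A deployed classifier often supplies the labels on which its replacement is trained. If the original data and the older models are discarded, everything that is known about the task must pass through one finite sample per generation. The resulting decay is called model collapse in machine learning [2], and it has long been studied in cognitive science as iterated learning [3].

How much data does each generation need to prevent collapse? Chazelle and Wang [4] and Xu, He and Cheng [5] take up this question for finite and parametric families. It has remained open for distribution-free classification, where the only general guarantee we know of adds up the errors of the individual generations. That guarantee requires a sample size linear in the number of generations $T$. For a finite, well-separated family, logarithmically many examples suffice [4].

In this paper, *we show that the answer is $\sqrt T$, up to logarithmic factors, for learners that stay in a given VC class.*

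Thresholds on the line illustrate the problem. A sample locates the previous threshold up to a gap of mass about $1/n$. A learner that always takes the left end of the gap has moved by about $T/n$ after $T$ generations. A learner that tosses a coin to choose an end performs a random walk, and moves by about $\sqrt T/n$. Neither direction of our result follows from this example. A general class has no left and right to balance. A learner might also do better than a random walk, by snapping the classifier back to a landmark such as a round quantile of the data.

Our starting point is the analysis of gradual domain adaptation by Kumar, Ma and Liang [1]. They observe that a shift smaller than the margin leaves the pseudolabels unchanged, so repeated self-training carries a labeling along a long path of small shifts. We apply this idea to a distribution that does not move at all. A finite sample has a margin of its own, because few sample points lie near the decision boundary. Hence we can slide each batch slightly, and any learner will carry its labeling along. When sliding is statistically undetectable, the same movement must occur without it.

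**Our results:** We prove matching upper and lower bounds.

For the upper bound, we give a proper learner for every class of VC dimension $d$ whose error stays below $\tilde O(d^{7/2}\sqrt T/n)$ for $T$ generations (Theorem 3.2). With $\tilde O(d^{7/2}\sqrt t/\epsilon)$ examples in generation $t$, the error stays below $\epsilon$ forever (Corollary 3.3). The learner simulates a reversible chain that is defined in terms of the unknown input distribution. The main step is to show that one sample suffices to simulate a transition of this chain almost exactly.

For the lower bound, we construct a single class of VC dimension at most 4 on which every proper learner has expected error $\Omega(\min\{1,\sqrt T/n\})$ (Theorem 4.1). Enlarging the model family has limited value. On a class of VC dimension $O(\log T)$, a learner whose outputs come from a family of VC dimension $d'$ needs $\Omega(\sqrt T/d')$ examples, and a learner with arbitrary outputs needs $\Omega(T^{1/4})$ (Theorem 4.2). *Thus no learner prevents collapse for all VC classes with $\mathrm{poly}(d,\log T)$ examples per generation.*

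These results concern sample size, and our learner is not computationally efficient. We do not determine the best power of $d$, or the exact exponent in $[1/4,1/2]$ for learners with arbitrary outputs.

## 2 Setup

**Models and objectives:** Let $\mathcal H$ be a class of measurable classifiers $\mathcal X\to\{0,1\}$ of VC dimension at most $d$, where $d\ge1$. We take $\mathcal H$ to be countable to avoid measurability issues. For an input distribution $P$, write
$$\mathrm{Err}(h,g)=\Pr_{X\sim P}[h(X)\ne g(X)].$$
The ground truth is some $h_0\in\mathcal H$. Logarithms are natural, $[m]=\{1,\dots,m\}$, and $\mathrm{TV}$ is total variation distance.

**Recursive self-training:** A learner is a sequence $A_1,\dots,A_T$ of randomized maps from labeled samples to classifiers. In generation $t$ we draw $n$ fresh independent inputs from $P$, label them with $h_{t-1}$ to obtain $S_t$, and set
$$h_t=A_t(S_t).$$
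The maps may depend on $\mathcal H,n,T$, but not on $P$ or $h_0$. They use independent coins, so generations communicate only through labels. The learner is *proper* if its outputs lie in $\mathcal H$. The goal is to keep $\mathrm{Err}(h_t,h_0)$ small for every $P$ and $h_0$.

**Baseline methods:** *Empirical risk minimization* outputs a classifier in $\mathcal H$ that is consistent with $S_t$. *Posterior sampling* does so by drawing from a fixed prior conditioned on consistency. Either method moves by $\tilde O(d/n)$ per generation with high probability [13], which gives
$$\mathrm{Err}(h_T,h_0)\le\tilde O(dT/n).\tag{1}$$

## 3 Theory for general VC classes

We first show that the baselines can drift linearly. We then describe reversible self-training and bound its error (Theorem 3.2). Appendix A contains the proofs.

### 3.1 Fixed inductive bias: baselines drift

A preference that is fixed before seeing the data can push the classifier the same way in every generation.

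**Example 3.1.** *Let $\mathcal H$ consist of the thresholds $x\mapsto\mathbb 1[x\le a]$, $a\in\{0,1,\dots\}$, on the positive integers. Consider the learner that outputs the smallest consistent threshold, or posterior sampling with any prior of full support. For all $n,T$ there are $P$ and $h_0$ with $\mathbb E\,\mathrm{Err}(h_T,h_0)\ge\frac13\min\{1,T/n\}$.*

### 3.2 Reversible self-training

We replace the fixed prior with one built from unlabeled data. Fix an enumeration of $\mathcal H$. For a finite sequence $V$ of inputs, let $\mathrm{Net}(V)$ contain, for each labeling of $V$ realized by $\mathcal H$, the first classifier that realizes it.

**Parameters:** Let $\delta$ be the failure probability, let $K=e^8$, and let $C_2$ be the absolute constant fixed in Appendix A. We do not optimize constants. Set
$$\ell=\log\frac{K^3nT}{\delta},\quad \Lambda=d\ell,\quad r=\lceil2K^4\ell\rceil,\quad N=\Big\lfloor\frac n{2r+2}\Big\rfloor,\quad p=\frac1{8\Lambda},\quad\eta=\frac1{C_2\Lambda^2}.$$

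**Weights from one block:** A block consists of two samples $W$ and $U$, each of size $N$. We discard the labels of $W$. Let $I\subseteq[N]$ contain each index independently with probability $p$, and let $W_I$ be the corresponding subsample. Define
$$\nu_W(g)=\Pr_I[g\in\mathrm{Net}(W_I)],\qquad \hat\kappa(g)=(1-\eta)^{\#\{\text{mistakes of }g\text{ on }U\}},$$
$$\hat\mu(g)=\nu_W(g)\,\hat\kappa(g),\qquad\hat Z=\sum_{g\in\mathcal H}\hat\mu(g).$$
Here $\nu_W$ plays the role of an unnormalized prior and $\hat\kappa$ that of a likelihood.

**The learner:**

1. Form $r+1$ disjoint blocks from the sample, and compute $\hat\mu_j$ and $\hat Z_j$ for $j=0,\dots,r$.
2. For $j=1,\dots,r$ in turn, accept block $j$ with probability $\min\{1,\hat Z_j/(K^2\hat Z_0)\}$.
3. At the first accepted block, stop and output a draw from $\hat\mu_j/\hat Z_j$. If no block is accepted, output the first classifier in $\mathcal H$.

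### 3.3 Reversibility slows the drift

**Theorem 3.2.** *There is an absolute constant $C$ such that the following holds for every $\mathcal H$ of VC dimension at most $d$, all $n,T\ge1$, and $\delta\in(0,1/2)$. For every $P$ and $h_0\in\mathcal H$, with probability at least $1-\delta$, reversible self-training satisfies*
$$\max_{t\le T}\mathrm{Err}(h_t,h_0)\le C\,d^{7/2}\log^{9/2}(nT/\delta)\,\frac{\sqrt T}{n}.\tag{2}$$

This improves on (1) once $T$ exceeds $d^5$ by logarithmic factors.

We outline the proof. Suppose the labels come from $h$. Since $W$ and $U$ are independent, $\mathbb E\,\hat\mu(g)=\nu(g)\kappa(h,g)$, where
$$\nu(g)=\mathbb E\,\nu_W(g),\qquad\kappa(h,g)=(1-\eta\,\mathrm{Err}(h,g))^N.$$
These quantities define an ideal Markov chain on $\mathcal H$:
$$Q(h,g)=\frac{\nu(g)\kappa(h,g)}{Z(h)},\qquad Z(h)=\sum_g\nu(g)\kappa(h,g).\tag{3}$$
The chain takes steps of size $\tilde O(d^3/n)$, and it is reversible because $\kappa$ is symmetric. In stationarity, a reversible chain travels only about $\sqrt T$ step lengths in $T$ steps. The nets put mass near every classifier, so the chain started at any $h_0$ has a controlled density with respect to the stationary chain.

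The difficulty is that $Q$ depends on $P$. A bias of even a small constant fraction of a step could restore linear drift. We show that $\hat Z$ is within a constant factor of its mean with overwhelming probability. Rejection sampling then simulates $Q$ to within $\delta/T$ in total variation.

Applying the theorem on stages of doubling length removes the need for a horizon.

**Corollary 3.3.** *For every $\epsilon,\delta\in(0,1/2)$ there is a proper learner that uses*
$$n_t=\frac{d^{7/2}\sqrt t}{\epsilon}\,\mathrm{polylog}\Big(\frac{dt}{\epsilon\delta}\Big)$$
*examples in generation $t$ and satisfies $\sup_{t\ge1}\mathrm{Err}(h_t,h_0)\le\epsilon$ with probability at least $1-\delta$, for every $P$ and $h_0\in\mathcal H$.*

### 3.4 Ingredients of reversible self-training

**Averaging over subsamples:** One input can double the number of labelings of a sample. After averaging over the subsamples $W_I$, it can change the count by a factor of at most $1+p$, and the VC dimension bounds the total influence of all inputs. This is why $\hat Z$ concentrates.

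**Soft likelihood:** Each mistake costs only a factor $1-\eta$. As a result, classifiers that agree on $W_I$ typically have comparable weights, and it matters little which one the net selects.

**Rejection:** The weights $\hat\mu$ are unbiased, but the ratio $\hat\mu/\hat Z$ need not be. Accepting a block with probability proportional to $\hat Z$ cancels the random denominator.

## 4 Theory for classes without landmarks

We now show that the rate $\sqrt T/n$ cannot be improved in general. Appendix B contains the proofs.

### 4.1 Setting

For an even period $q$, define a square wave on the integers by
$$c_q(j)=\mathbb 1[(j\bmod q)<q/2].$$
In both constructions the inputs form a long sequence $x_1,x_2,\dots$, the truth is $h_0(x_j)=c_q(j)$, and $P$ is uniform on many periods. The learner has to preserve the phase of the wave.

**The path class:** For every even $q\ge8$ and all positive integers $m,\chi$, fix a finite graph with girth greater than $2m$ and chromatic number greater than $\chi$. Such graphs exist by a theorem of Erdős [22]. Orient its edges acyclically. The input space is the disjoint union of all these vertex sets. Each directed path $\Pi=(v_1,\dots,v_m)$ in the graph for $(q,m,\chi)$ gives a classifier with $h_\Pi(v_j)=c_q(j)$ and $h_\Pi=0$ off the path.

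**The bag class:** An input is a set of $b$ positive integers. Each finite interval $D$ gives the classifier $x\mapsto\mathbb 1[x\cap D\neq\emptyset]$. This is multiple-instance learning of intervals, and its VC dimension is logarithmic in $b$ [26].

### 4.2 Analysis

**Theorem 4.1.** *The path class has VC dimension at most 4. For all $n\ge1$, $T\ge2$ and every proper learner, there are $P$ and $h_0$ with*
$$\mathbb E\,\mathrm{Err}(h_T,h_0)\ge\frac1{1600}\min\Big\{1,\frac{\sqrt T}n\Big\}.\tag{4}$$

Fix $d\ge4$ and $\epsilon<1/1600$. By Theorems 3.2 and 4.1, the worst-case number of examples per generation that a proper learner needs for expected error $\epsilon$ is $\sqrt T/\epsilon$, up to logarithmic factors. The next theorem allows the learner to leave the class.

**Theorem 4.2.** *For $T\ge2$, the bag class with $b=2000T^3+1$ has VC dimension $O(\log T)$. Let $1\le n\le T$ and $d'\in\{1,2,\dots,\infty\}$. For every learner whose outputs lie in a family of VC dimension at most $d'$, there are $P$ and $h_0$ with*
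$$\mathbb E\,\mathrm{Err}(h_T,h_0)\ge\frac1{1600}\min\Big\{1,\frac{\sqrt T}{n\min\{d',n\}}\Big\}.\tag{5}$$

Both proofs compare the real process with an instance of gradual domain adaptation. Let $P_o$ be uniform on the window $x_{o+1},\dots,x_{o+L}$, and advance the offset $o$ by a fair random bit after each generation. Consecutive domains are within Wasserstein-infinity distance one along the sequence, which is the type of shift studied in [1]. For large $L$, the entire shifting run is close in total variation to the run on $P_0$.

A Ramsey argument lets us choose the sequence so that the learner behaves almost identically on all windows. We choose $q$ so that moving a batch by one position usually leaves its pseudolabels unchanged. At such a step the learned labeling moves with the window, and no later generation can tell whether the window moved. The truth $h_0$ stays where it is. The unobserved bits therefore add up to a phase error of about $\sqrt T$ positions out of $q$. For proper learners on the path class we can take $q=8n$.

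## 5 Related work

**Self-training** over a sequence of domains was analyzed by Kumar, Ma and Liang [1], whose observation about margins underlies Section 4. Their bound is exponential in $T$ under shift, and linear in $T$ with no shift and infinite data. Wang, Li and Zhao [12] obtain a bound with sampling term $T/\sqrt n$. Both papers analyze a particular algorithm, whereas we optimize over learners.

**Model collapse** [2] has been quantified for regression [6] and for discrete and Gaussian distributions [7]. Xu, He and Cheng [5] view recursive parametric estimation as a random walk. They show that schedules $n_t=t^{1+s}$ prevent collapse for nearly unbiased estimators, whose steps have size $n^{-1/2}$, and that bias calls for faster growth. Their rates are not directly comparable to ours. A VC class has no parameter in which to be unbiased, and reversibility takes over that role. Collapse can also be avoided by keeping old data [8, 9]. Recent PAC analyses [10, 11] concern a different model, in which data accumulate and some genuine labels keep arriving.

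**Iterated learning** by posterior sampling is a Gibbs sampler, as Griffiths and Kalish [3] observed, and this suggested our use of reversibility. Example 3.1 shows that reversibility with a fixed prior is not enough. Chazelle and Wang [4] obtain logarithmic schedules for finite families, with constants that depend on the family, and schedules $t^{1+c}$ for Gaussian models. If $P$ were known, a fixed separated net would reduce our problem to the finite case.

**The tools** in our proofs have several sources. Dagan and Feldman [14] combine a net built from a random subsample with exponential weights to obtain stable predictions. The stabilizing effect of averaging over subsamples is studied in [15]. Lemma A.2 is a weighted and averaged version of the concentration of VC entropy [16]. Sampling correctly from unbiased random weights is the pseudo-marginal principle [19]. Lemma A.5 uses the forward-backward martingale decomposition of Lyons and Zheng [20], in the discrete form used in [21]. Lemma B.2 is Linial's coloring argument [23], and graphs of high girth are used to neutralize identifiers in [24]. Ramsey's theorem was used to make learners order-invariant in [25].

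## A Proofs for Section 3

**Restatement of Example 3.1.** *On thresholds, the smallest consistent rule and posterior sampling with a fixed prior of full support each have worst-case expected error at least $\frac13\min\{1,T/n\}$.*

*Proof.* Let $P$ be uniform on $x_1<\dots<x_m$, put $x_0=0$, and let $h_0$ have threshold $x_m$.

Consider first the smallest consistent rule, and let $u_t=P(h_t=1)$. Write the sample points as $x_{\lceil mV_k\rceil}$ with $V_k$ uniform on $(0,1]$. Given $u_{t-1}=u$, we have $u_t\le\max\{V_k:V_k\le u\}+1/m$, where an empty maximum is 0. The expected gap between $u$ and this maximum is
$$\int_0^u(1-v)^n\,dv=\frac{1-(1-u)^{n+1}}{n+1}\ge\frac u{n+1}.$$
Hence $\mathbb E\,u_T\le e^{-T/(2n)}+T/m$. The error is $1-u_T$, so its expectation is at least $0.39\min\{1,T/n\}-T/m$.

Given a prior $\rho$ and $\xi>0$, choose the points successively so that $\rho([x_{i+1},\infty))\le\xi\rho(\{x_i\})$ for $0\le i<m$. Let $x_i$ be the largest positive sample point, with $i=0$ if there is none. The threshold $x_i$ is consistent, and no smaller one is. So posterior sampling agrees with the previous rule on the support of $P$, except with probability $\xi$ per generation. Taking $m$ large and $\xi$ small proves both claims. ∎

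**Restatement of Theorem 3.2.** *For every $P$ and $h_0\in\mathcal H$, reversible self-training satisfies (2) with probability at least $1-\delta$.*

We use four known facts.

- **(F1) Sauer's lemma.** $\mathcal H$ realizes at most $(m+1)^d$ labelings of $m$ points.
- **(F2) Density of one-inclusion graphs [18].** If $Y\subseteq\{0,1\}^m$ has VC dimension at most $d$, then at most $d|Y|$ unordered pairs in $Y$ differ in exactly one coordinate.
- **(F3) Relative deviations.** There is an absolute $C_0\ge1$ with the following property. Let $k(g,g')$ count the disagreements of $g,g'$ on $m$ independent draws from $P$, and let $\Gamma=d\log(m+1)+\log(1/\gamma)$. With probability at least $1-\gamma$, all $g,g'\in\mathcal H$ satisfy
$$|k(g,g')-m\,\mathrm{Err}(g,g')|\le C_0\Big(\sqrt{m\,\mathrm{Err}(g,g')\,\Gamma}+\Gamma\Big).$$
This is the Vapnik–Chervonenkis inequality [27, Section 5.1] applied to symmetric differences.
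- **(F4) Self-bounding functions [17].** Let $f\ge0$ be a bounded function of independent variables, and let $f_i$ be a function that does not depend on the $i$-th variable. If $0\le f-f_i\le1$ for all $i$ and $\sum_i(f-f_i)\le v$, then for $u>0$,
$$\Pr[f\ge\mathbb Ef+u]\le e^{-u^2/(2v)},\qquad\Pr[f\le\mathbb Ef-u]\le e^{-u^2/(2v+2u/3)}.$$

Set $C_1=C_0^2+4C_0$ and $C_2=200C_1$. Write $\lambda=\eta N$ and $\beta=e^{-\ell}$. Note that $\Lambda\ge\ell\ge24$. We may assume $N\ge C_2\Lambda^2$, since otherwise $n=O(\ell\Lambda^2)$ and the right side of (2) exceeds 1 for large $C$.

By (F1), each net has at most $e^\Lambda$ elements, so $\nu_W$ and $\nu$ have total mass at most $e^\Lambda$. By (F3) and the AM–GM inequality, a sample of size $m\le N$ satisfies the following with probability at least $1-e^{-3\Lambda}$:
$$|k(g,g')-m\,\mathrm{Err}(g,g')|\le\theta m\,\mathrm{Err}(g,g')+C_1\Lambda/\theta\quad\text{for all }g,g'\in\mathcal H,\ \theta\in(0,1].\tag{6}$$

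In Lemmas A.1–A.4 we fix the classifier $h\in\mathcal H$ that labels the sample. We begin with a proxy for $\hat Z$ that does not depend on the choice of representatives in the net. For $I\subseteq[N]$, partition $\mathcal H$ into *cells* according to the labeling of $W_I$, and define
$$F(I)=\sum_{\text{cells }Y}\ \sup_{g\in Y}\kappa(h,g),\qquad G=\mathbb E_I\,F(I).$$
The cell containing $h$ contributes 1, so $1\le F(I)\le e^\Lambda$. The first lemma bounds the influence of the sample points on $F$.

**Lemma A.1.** *For $i\in I$ we have $F(I\setminus i)\le F(I)\le2F(I\setminus i)$. Moreover, $\sum_{i\in I}\big(F(I)-F(I\setminus i)\big)\le d\,F(I)$.*

*Proof.* Identify each cell with its labeling $y\in\{0,1\}^I$, and let $\varphi(y)$ be its contribution to $F(I)$. Deleting $i$ merges exactly the pairs $y,y'$ that differ only in coordinate $i$. A merged cell contributes $\max\{\varphi(y),\varphi(y')\}$. This proves the first claim, and shows that
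$$\sum_{i\in I}\big(F(I)-F(I\setminus i)\big)=\sum_{\{y,y'\}}\min\{\varphi(y),\varphi(y')\},$$
where the right side runs over realized pairs that differ in one coordinate. The set $Y_u=\{y:\varphi(y)>u\}$ has VC dimension at most $d$. By (F2), the right side equals
$$\int_0^1\#\{\text{such pairs inside }Y_u\}\,du\le d\int_0^1|Y_u|\,du=d\,F(I).\qquad∎$$

Averaging over $I$ reduces each point's influence to at most $p$ and preserves the bound on the total influence. This makes $\log G$ concentrate within an additive constant.

**Lemma A.2.** *Let $a=\exp(\mathbb E\log G)$, so $a\ge1$. Then $\Pr[G<a/e]\le\beta$ and $\mathbb E\big[G\,\mathbb 1[G>ea]\big]\le\beta a$.*

*Proof.* Let $G_i=\mathbb E_I\,F(I\setminus i)$, which does not depend on the $i$-th point of $W$. By Lemma A.1,
$$0\le G-G_i=p\,\mathbb E_I[F(I\cup i)-F(I\setminus i)]\le pG_i,\qquad\sum_i(G-G_i)\le dG.$$
Put $f=p^{-1}\log G$ and $f_i=p^{-1}\log G_i$. Then $0\le f-f_i\le1$, and
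$$\sum_i(f-f_i)\le\frac1p\sum_i\frac{G-G_i}{G_i}\le\frac{1+p}{p}\sum_i\frac{G-G_i}{G}\le\frac{2d}p.$$
Apply (F4) with $v=2d/p$, and recall that $p=1/(8d\ell)$. This gives
$$\Pr[G\ge e^ua]\le e^{-2\ell u^2},\qquad\Pr[G\le a/e]\le e^{-1/(5pd)}\le\beta.$$
Finally, $\mathbb E\big[G\,\mathbb 1[G>ea]\big]\le a\sum_{k\ge1}e^{k+1-2\ell k^2}\le\beta a$. ∎

Next we transfer this concentration to the quantity that the learner computes.

**Lemma A.3.** *We have $\Pr[\hat Z<a/K]\le3\beta$ and $\mathbb E\big[\hat Z\,\mathbb 1[\hat Z>Ka]\big]\le K\beta a$. Consequently $\Pr[\hat Z>Ka]\le\beta$ and $Z(h)\ge a/(2K)\ge e^{-\Lambda}$.*

*Proof.* Let $Z_W=\sum_g\nu_W(g)\kappa(h,g)$. The net has one element in each cell, so $Z_W\le G$.

**Step 1 (Cells are small).** Call $(W,I)$ good if any two classifiers in the same cell are within error $1/(2\lambda)$ of each other. A Chernoff bound gives $|I|\ge pN/2=N/(16\Lambda)$ except with probability $e^{-N/(64\Lambda)}\le e^{-3\Lambda}$. Given such an $I$, suppose that (6) holds for $W_I$. Taking $\theta=1/2$ shows that classifiers with no disagreements on $W_I$ are within error
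$$4C_1\Lambda/|I|\le64C_1\Lambda^2/N\le1/(2\lambda).$$
So $(W,I)$ is good except with probability $2e^{-3\Lambda}$. Since $F\le e^\Lambda$, Markov's inequality shows that, with probability at least $1-4e^{-2\Lambda}\ge1-\beta$ over $W$, the bad sets $I$ contribute at most $1/2\le G/2$ to $G$.

The function $z\mapsto N\log(1-\eta z)$ is $2\lambda$-Lipschitz on $[0,1]$. So for good $(W,I)$, the value of $\kappa(h,\cdot)$ varies by a factor of at most $e$ within each cell. Therefore, with probability at least $1-\beta$,
$$Z_W\ge G/(2e).\tag{7}$$

**Step 2 (The likelihood is accurate).** Suppose that (6) holds for $U$. Fix $g$, let $k$ be its number of mistakes on $U$, and let $x=\lambda\,\mathrm{Err}(h,g)$. Taking $\theta=1/\Lambda$ gives $|\eta k-x|\le x/\Lambda+1$. Since $z\le-\log(1-z)\le z+z^2$ on $[0,1/2]$,
$$\eta k\le-\log\hat\kappa(g)\le(1+\eta)\eta k,\qquad x\le-\log\kappa(h,g)\le(1+\eta)x.$$
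If $x\le3\Lambda$, then $|\eta k-x|\le4$ and $\eta(3\Lambda+4)\le1$, so the two logarithms differ by at most 5. If $x>3\Lambda$, then $\kappa(h,g)\le e^{-3\Lambda}$ and $\hat\kappa(g)\le e^{4-3\Lambda}$. In both cases,
$$e^{-5}\big(\kappa(h,g)-e^{-3\Lambda}\big)\le\hat\kappa(g)\le e^5\big(\kappa(h,g)+e^{-3\Lambda}\big).$$
Summing against $\nu_W$ gives
$$e^{-5}(Z_W-e^{-2\Lambda})\le\hat Z\le e^5(Z_W+e^{-2\Lambda})\le e^6G.\tag{8}$$

**Step 3 (Tails).** With probability at least $1-3\beta$, we have (7), (8) and $G\ge a/e$. Since $G\ge1$, these imply $\hat Z\ge e^{-7}G\ge a/K$.

For the upper tail, (8) fails with probability at most $e^{-3\Lambda}$, and $\hat Z\le e^\Lambda$ always. By Lemma A.2,
$$\mathbb E\big[\hat Z\,\mathbb 1[\hat Z>Ka]\big]\le e^6\,\mathbb E\big[G\,\mathbb 1[G>ea]\big]+e^{-2\Lambda}\le K\beta a.$$
The remaining claims follow from Markov's inequality and from $Z(h)=\mathbb E\hat Z\ge(1-3\beta)a/K$. ∎

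We can now show that the learner simulates the ideal chain.

**Lemma A.4.** *On a sample labeled by $h$, the law of the learner's output is within total variation $3K^2\beta$ of $Q(h,\cdot)$.*

*Proof.* Let $M=K^2\hat Z_0$. By Lemma A.3, $Ka\le M\le K^3a$ except with probability $4\beta$. Condition on such a value of $M$. The other blocks remain independent and identically distributed.

Each block is accepted with probability at least $(1-3\beta)K^{-4}\ge1/(2K^4)$. So all $r$ blocks are rejected with probability at most $\beta$. Conditioned on some acceptance, the output has law proportional to
$$\mu'(g)=\mathbb E\big[\hat\mu(g)\min\{1,M/\hat Z\}\big]\le\nu(g)\kappa(h,g).$$
The total mass lost in this inequality is
$$\mathbb E(\hat Z-M)_+\le K\beta a\le2K^2\beta\,Z(h).$$
Removing a fraction $\alpha$ of a finite measure changes its normalization by at most $\alpha$ in total variation. Hence the overall distance is at most $4\beta+\beta+2K^2\beta\le3K^2\beta$. ∎

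The last lemma bounds the movement of the ideal chain. Each increment has a predictable part, and these parts cancel when we read a stationary trajectory both forwards and backwards.

**Lemma A.5.** *Let $g_0=h_0$ and $g_t\sim Q(g_{t-1},\cdot)$. With probability at least $1-3T\beta$,*
$$\max_{t\le T}\mathrm{Err}(g_t,h_0)\le12\Lambda^{3/2}\sqrt T/\lambda.$$

*Proof.* Let $s=3\Lambda/\lambda$. We have $\kappa(h,g)\le e^{-\lambda\mathrm{Err}(h,g)}$, the mass of $\nu$ is at most $e^\Lambda$, and $Z(h)\ge e^{-\Lambda}$ for every $h$. So from any state, a step longer than $s$ has probability at most $e^{-\Lambda}\le\beta$.

Let $\pi(h)=\nu(h)Z(h)/\bar Z$, where $\bar Z=\sum_h\nu(h)Z(h)\le e^{2\Lambda}$. The product $\pi(h)Q(h,g)$ is symmetric in $h$ and $g$, so $Q$ is reversible with respect to $\pi$. On the support of $\nu$,
$$\frac{Q(h_0,g)}{\pi(g)}=\frac{\kappa(h_0,g)\,\bar Z}{Z(h_0)Z(g)}\le e^{4\Lambda}.\tag{9}$$

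Let $\psi(h,g)$ be $\mathrm{Err}(g,h_0)-\mathrm{Err}(h,h_0)$ clipped to $[-s,s]$, and let $m(h)=\sum_gQ(h,g)\psi(h,g)$. Suppose for now that $g_1\sim\pi$, and fix $t\le T$. For $2\le i\le t$, put
$$D_i=\psi(g_{i-1},g_i)-m(g_{i-1}),\qquad D_i^*=\psi(g_i,g_{i-1})-m(g_i).$$
The $D_i$ are martingale differences. By reversibility, so are the $D_i^*$ in reverse order. Since $\psi$ is antisymmetric,
$$2\sum_{i=2}^t\psi(g_{i-1},g_i)=\sum_{i=2}^tD_i-\sum_{i=2}^tD_i^*+m(g_1)-m(g_t).$$
Each difference lies conditionally in an interval of length $2s$, and $|m|\le s$. Applying the Azuma–Hoeffding inequality to both sums gives
$$\Pr\Big[\sum_{i=2}^t\psi(g_{i-1},g_i)>s+s\sqrt{10T\Lambda}\Big]\le2e^{-5\Lambda}.$$
By (9), the same event has probability at most $2e^{-\Lambda}\le2\beta$ for the chain started at $h_0$.

Take a union bound over $t$ and over the long steps. With probability at least $1-3T\beta$, none of these events occurs. In that case no increment is clipped, and for every $t\le T$,
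$$\mathrm{Err}(g_t,h_0)\le2s+s\sqrt{10T\Lambda}\le4s\sqrt{T\Lambda}.\qquad∎$$

*Proof of Theorem 3.2.* By Lemma A.4, we can couple $(h_t)$ and $(g_t)$ so that they coincide except with probability $3K^2T\beta$. Together with Lemma A.5, the failure probability is at most $(3K^2+3)T\beta\le\delta$. The error bound is $12C_2\Lambda^{7/2}\sqrt T/N$. Substituting $N=\Omega(n/\ell)$ and $\ell=O(\log(nT/\delta))$ gives (2). ∎

**Restatement of Corollary 3.3.** *Sample sizes $n_t=(d^{7/2}\sqrt t/\epsilon)\,\mathrm{polylog}(dt/(\epsilon\delta))$ keep the error at most $\epsilon$ in all generations, with probability at least $1-\delta$.*

*Proof.* Stage $j\ge0$ consists of the generations $2^j\le t<2^{j+1}$. The learner is proper, so each stage starts from a classifier in $\mathcal H$. Apply Theorem 3.2 from that classifier with horizon $2^j$, error $\epsilon/(2(j+1)^2)$ and failure probability $\delta/(2(j+1)^2)$. The stated sample size suffices for this. The errors sum to less than $\epsilon$, and the failure probabilities to less than $\delta$. ∎

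## B Proofs for Section 4

We first prove the gradual shift lemma that both theorems use. Fix $n\ge1$, $T\ge2$, an even $q\ge8$, and a multiple $L$ of $q$ with $L\ge1000qnT^2$. Let $\tau=1/(1000qT)$.

Fix a learner. A *window* is a sequence $w=(w_1,\dots,w_{L+1})$ of inputs. For $J\in[L]^n$, $y\in\{0,1\}^n$ and $J'\in[L+1]^n$, define $\Phi_t^w(J,y,J')$ as follows. We train $A_t$ on the inputs $w_J$ with labels $y$, and take the law of the labels that its output assigns to $w_{J'}$.

The *table* of $w$ lists all point probabilities of these laws, rounded down to multiples of $\tau2^{-n}$. The number of possible tables is finite and depends only on $n,T,q,L$. If two windows have the same table, their corresponding laws are within total variation $\tau$.

For a sequence $x_1,\dots,x_{L+T}$ and $0\le o<T$, write $\Phi^o_t$ for the laws of the window $(x_{o+1},\dots,x_{o+L+1})$. Adding an integer to $J$ means adding it to every entry.

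**Lemma B.1 (Undetectable gradual shift).** *Suppose that $h_0(x_j)=c_q(j)$ for all $j\in[L+T]$, and that:*

*(a) the $T$ windows all have the same table;*

*(b) for all $t,J,y$, we have $\mathbb E\,\mathrm{TV}\big(\Phi_t^0(J,y,J'),\Phi_t^0(J,y,J'+1)\big)\le\frac12$ when $J'$ is uniform on $[L]^n$.*

*Then, for $P$ uniform on $x_1,\dots,x_L$,*
$$\mathbb E\,\mathrm{Err}(h_T,h_0)\ge\tfrac1{200}\min\{1,\sqrt T/q\}.$$

Condition (a) says that the learner has no landmark. Condition (b) is the margin condition: a shift by one position usually leaves the pseudolabels unchanged.

*Proof.* Let $J_1,\dots,J_{T+1}$ be independent and uniform on $[L]^n$. The first $T$ index the training batches, and the last indexes a test batch. The expected error is the probability that $h_T$ misclassifies the first test point.

**Step 1 (Shifting the domains).** Let $\Delta_1,\dots,\Delta_{T-1}$ be independent fair bits, let $\Delta_T=0$, and put $o_t=\sum_{i<t}\Delta_i$. Replace batch $J_t$ by $J_t+o_t$. Given the bits, this leaves the first batch unchanged and changes the law of each other input by at most $T/L$ in total variation. So the probability of a mistake changes by at most $nT^2/L\le1/(1000q)$.

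In the shifted run, the labels of the batches satisfy $y_1=c_q(J_1)$ and
$$y_{t+1}\sim\Phi_t^{o_t}(J_t,y_t,J_{t+1}+\Delta_t).$$
By (a), replacing every $\Phi_t^{o_t}$ by $\Phi_t^0$ changes the probability of a mistake by at most $T\tau=1/(1000q)$. We analyze the resulting process, in which a mistake means $y_{T+1,1}\ne c_q(J_{T+1,1}+o_T)$.

**Step 2 (Many shifts leave no trace).** We generate this process as follows. At step $t<T$, draw $(z^0,z^1)$ from a maximal coupling of $\Phi_t^0(J_t,y_t,J_{t+1})$ and $\Phi_t^0(J_t,y_t,J_{t+1}+1)$. Call the step *free* if $z^0=z^1$. Draw two fresh fair bits $\Delta'_t,\Delta''_t$ and set $y_{t+1}=z^{\Delta'_t}$. Set $\Delta_t=\Delta''_t$ if the step is free, and $\Delta_t=\Delta'_t$ otherwise.

In both cases $\Delta_t$ is a fresh fair bit and $y_{t+1}=z^{\Delta_t}$, so the process has the correct law. The labels and the set of free steps are generated without using the bits $\Delta''_t$.

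The batch $J_{t+1}$ is independent of $(J_t,y_t)$, so (b) shows that each step is free with probability at least $1/2$. Hence, with probability at least $1/3$, at least $(T-1)/4$ of the $T-1$ steps are free. Define
$$k=\min\{\lceil(T-1)/4\rceil,\lfloor q^2/25\rfloor\}\ge\min\{T/8,\ q^2/50\},$$
and condition on the event that at least $k$ steps are free.

**Step 3 (The phase is lost).** Write $o_T=o'+B$, where $B$ is the sum of the shifts at the first $k$ free steps. Then $B$ is $\mathrm{Binomial}(k,1/2)$, and it is independent of $o'$, the batches $J_t$ and all labels. The index $j=J_{T+1,1}+o'$ is uniform modulo $q$.

Let $B'$ be an independent copy of $B$. Given $j$ and the predicted label, a mistake has probability at least
$$\min_{z\in\{0,1\}}\Pr_B[c_q(j+B)=z]\ \ge\ \tfrac12\Pr_{B,B'}[c_q(j+B)\ne c_q(j+B')].$$
Let $S=B-B'$, and let $\|S\|$ be its distance to the nearest multiple of $q$. Shifting $c_q$ by $S$ changes it on $2\|S\|$ residues. So the average over $j$ of the last display is at least $\mathbb E\|S\|/q$.

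We have $\mathbb ES^2=k/2$ and $\mathbb ES^4\le3k^2/4$, so Hölder's inequality gives $\mathbb E|S|\ge\sqrt{k/6}$. Also $\|S\|\ge|S|-2S^2/q$ and $\sqrt k\le q/5$. Therefore
$$\mathbb E\|S\|\ge\sqrt{k/6}-k/q\ge\sqrt k/5.$$
Combining the three steps,
$$\mathbb E\,\mathrm{Err}(h_T,h_0)\ge\frac{\sqrt k}{15q}-\frac1{500q}\ge\Big(\frac1{107}-\frac1{500}\Big)\min\Big\{1,\frac{\sqrt T}q\Big\}.\qquad∎$$

For the path class, condition (a) comes from the large chromatic number. A *$k$-path* is a directed path with $k$ vertices.

**Lemma B.2.** *For all $k,T,R$ there is $\chi$ with the following property. Take a finite, acyclically oriented graph with chromatic number greater than $\chi$, and color its $k$-paths with $R$ colors. Then some $(k+T-1)$-path has all $T$ of its $k$-subpaths in one color.*

*Proof.* Call two $k$-paths *consecutive* if they are the initial and final parts of a $(k+1)$-path. Call a coloring *proper* if consecutive paths receive different colors.

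Suppose that the conclusion fails. For a $k$-path $\Pi$, let $\alpha(\Pi)$ be the length of the longest sequence of consecutive $k$-paths that starts at $\Pi$ and has one color. By acyclicity such a sequence forms a path, so $\alpha(\Pi)<T$. If $\Pi,\Pi'$ are consecutive and have the same color, then $\alpha(\Pi)>\alpha(\Pi')$. Appending $\alpha$ to the color thus gives a proper coloring with at most $RT$ colors.

Given a proper coloring of $k$-paths with $k\ge2$, color each $(k-1)$-path by the set of colors of its forward extensions by one vertex. Let $\Pi,\Pi'$ be consecutive $(k-1)$-paths that together form the $k$-path $\Sigma$. The color of $\Sigma$ belongs to the set of $\Pi$. It does not belong to the set of $\Pi'$, because every forward extension of $\Pi'$ is consecutive to $\Sigma$. So the new coloring is proper.

After $k-1$ such reductions we have a proper vertex coloring whose number of colors is bounded in terms of $k,T,R$. Taking $\chi$ to be this bound gives a contradiction. ∎

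**Restatement of Theorem 4.1.** *The path class has VC dimension at most 4, and for $n\ge1$, $T\ge2$ every proper learner satisfies (4) for some $P$ and $h_0$.*

*Proof.* **Step 1 (Restrictions to a path).** Let $\Pi=(v_1,\dots,v_m)$ and $\Pi'$ be directed $m$-paths in the graph for $(q,m,\chi)$. Their union is a forest because the girth exceeds $2m$. So their intersection is empty or a common subpath, which they traverse in the same direction. Hence
$$h_{\Pi'}(v_j)=c_q(j+u)\,\mathbb 1[j\in D]\tag{10}$$
for some integer $u$ and some possibly empty interval $D$. Classifiers from the other graphs vanish on $\Pi$, so they also have this form.

**Step 2 (VC dimension).** Suppose that five points are shattered. Some classifier labels them all 1, so they lie on one of the paths $\Pi$. By (10), a classifier that labels the first and last of them 1 agrees with a shift of $c_q$ on the middle three. As $u$ runs once around the residues modulo $q$, each of these three labels changes twice. So at most 6 of their 8 labelings occur, which is a contradiction.

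**Step 3 (Applying Lemma B.1).** Take $q=8n$, $L=1000qnT^2$ and $m=L+T$. Take $\chi$ from Lemma B.2 with $k=L+1$ and $R$ the number of tables. In the graph for $(q,m,\chi)$, color each $(L+1)$-path by its table. Lemma B.2 gives a path $\Pi=(x_1,\dots,x_{L+T})$ that satisfies (a). Set $h_0=h_\Pi$.

By (10), every $g\in\mathcal H$ has $g(x_j)\ne g(x_{j+1})$ for at most $2L/q+2$ indices $j\in[L]$. Couple the two laws in (b) by using the same trained classifier. The labels then differ with probability at most $n(2/q+2/L)\le1/2$. So (b) holds, and Lemma B.1 gives (4). ∎

**Restatement of Theorem 4.2.** *The bag class with $b=2000T^3+1$ has VC dimension $O(\log T)$. For $n\le T$, every learner with outputs in a family $\mathcal G$ of VC dimension at most $d'$ satisfies (5) for some $P$ and $h_0$.*

*Proof.* Any $m$ bags contain at most $mb$ integers, so intervals label them in at most $(mb+1)^2$ ways. Shattering therefore requires $m=O(\log b)=O(\log T)$.

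**Step 1 (Choosing the sequence).** Take $q=8n\min\{d',n\}$ and $L=1000qT^3$, so that $(b-1)q=2L$. An increasing sequence $s_1<s_2<\cdots$ of positive integers defines the bags
$$x_j=\{s_j,\,s_{j+q},\,\dots,\,s_{j+2L}\}.$$
In particular, each set of $3L+1$ integers defines a window $(x_1,\dots,x_{L+1})$. Color the set by the table of this window, together with the set of labelings that $\mathcal G$ realizes on it. There are finitely many colors. By Ramsey's theorem, there is an infinite sequence $s_1<s_2<\cdots$ all of whose $(3L+1)$-element subsets have the same color. We use the bags of this sequence, for which (a) holds.

Let $h_0$ be given by the interval $[s_{2L},s_{2L+q/2-1}]$. For $j\le L+T\le2L$, the progression $j,j+q,\dots,j+2L$ meets $[2L,2L+q)$ exactly at $2L+(j\bmod q)$. Hence $h_0(x_j)=c_q(j)$.

It remains to prove (b). Every strictly increasing map $\phi$ from $[3L+1]$ to the positive integers gives a *copy* of the first window, defined by $s_{\phi(1)},\dots,s_{\phi(3L+1)}$. All copies have the same color.

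**Step 2 (The case $d'\le n$).** Let $z\in\{0,1\}^{L+1}$ be a labeling that $\mathcal G$ realizes on the first window. Suppose that $z_j\ne z_{j+1}$ at indices $j_1,\dots,j_m$ that have the same parity and are distinct modulo $q$. We claim that $m\le d'$.

For $\sigma\in\{0,1\}^m$, define
$$\phi_\sigma(u)=\begin{cases}2u+1&\text{if }u\equiv j_i\pmod q\text{ for some }i\text{ with }\sigma_i=0,\\ 2u-1&\text{if }u\equiv j_i+1\pmod q\text{ for some }i\text{ with }\sigma_i=1,\\ 2u&\text{otherwise.}\end{cases}$$
The cases are disjoint by parity, since $q$ is even. The map could fail to increase only if $u$ were in the first case and $u+1$ in the second. That would require $\sigma_i$ to be both 0 and 1 for the same $i$. So $\phi_\sigma$ is strictly increasing.

In the copy given by $\phi_\sigma$, bag number $j_i+\sigma_i$ is
$$\{s_{2(j_i+kq)+1}:0\le k<b\},$$
which does not depend on $\sigma$. Some member of $\mathcal G$ realizes $z$ on this copy, and it gives this bag the label $z_{j_i+\sigma_i}$. As $\sigma$ varies, these $m$ bags receive all $2^m$ labelings. This proves the claim.

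Counting both parities, $z$ changes at most $2d'$ times among any $q$ consecutive indices. Couple the laws in (b) by using the same trained classifier. The labels differ with probability at most $2nd'/q=1/4$, so (b) holds.

**Step 3 (The case $d'>n$).** Here $q=8n^2$. Fix $t,J,y$. With probability at least $1-2n^2/q=3/4$ over $J'$, no entries $j$ of $J$ and $j'$ of $J'$ satisfy $j\equiv j'$ or $j\equiv j'+1$ modulo $q$. Fix such a $J'$.

Let $E$ and $E'$ be the sets of subscripts of $s$ that occur in the bags $x_J$ and $x_{J'}$. Then $E$ is disjoint from both $E'$ and $E'+1$. So the map that fixes $E$ and adds 1 on $E'$ is an order isomorphism from $E\cup E'$ to $E\cup(E'+1)$.

Send the $i$-th smallest element of each of these two sets to $i(3L+2)$. This leaves enough room to extend the two assignments to strictly increasing maps $\phi,\phi'$ on $[3L+1]$. The bags indexed by $(J,J')$ in the copy $\phi$ are then identical to those indexed by $(J,J'+1)$ in the copy $\phi'$. Hence the learner's label laws for these two configurations coincide. Both copies have the same table as the first window, so
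$$\mathrm{TV}\big(\Phi_t^0(J,y,J'),\Phi_t^0(J,y,J'+1)\big)\le2\tau.$$
The expectation in (b) is therefore at most $1/4+2\tau\le1/2$.

In both cases Lemma B.1 applies with $q=8n\min\{d',n\}$, which gives (5). ∎
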